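# Exact RIP Thresholds of Every Order for Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract:** Orthogonal Matching Pursuit (OMP) recovers every $T$-sparse signal in $T$ iterations if $\delta_{T+1}<1/(1+\sqrt T)$ (Maleh), and even if $\delta_{T+1}<1/\sqrt{T+1}$ (Mo). We determine the exact threshold for the restricted isometry number of every order. For $4\le s\le T+1$ the condition is $\delta_s<(\sqrt s-1)/(T+1-\sqrt s)$, and for unit-norm columns and $7\le s\le T+1$ it is $\delta_s<\sqrt{s-1}/T$. It suffices to meet the condition at one order, which is a strictly weaker hypothesis than Mo's. We then characterize, by a feasibility problem in four real variables, all combinations of restricted eigenvalue bounds that guarantee recovery. The guarantee is stable under noise. Finally, we extend the thresholds to K-fold OMP, where for large $T$ the order in the best known condition for a correct selection at every iteration drops from $KT+1$ to $T+K$.

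## 1. Introduction

Orthogonal Matching Pursuit is one of the simplest ways to find a sparse solution $x$ of an underdetermined system

$$y=\Phi x. \tag{1.1}$$

It selects one column of $\Phi$ at a time and never discards a selection. To recover a signal with $T$ non-zero entries in $T$ iterations, it must therefore make no mistakes.

A long line of work gives sufficient conditions for this in terms of the restricted isometry property (RIP) of order $T+1$. Davenport and Wakin [6] found the first, Maleh [8] reached the correct asymptotic constant, and Mo [9] found the sharp constant. Sharpness at one order does not settle what the RIP says about OMP, however. For $\ell_1$ minimization, the sharp condition is known at every order [3], [20]. For OMP, to our knowledge, it was known only at order $T+1$ and, through coherence, at order $2$ for normalized columns [1], [12].

This paper settles all the remaining orders and all combinations of orders. Section 2 reviews the earlier bounds. In Section 3, we prove the exact thresholds for OMP, identify the weakest possible RIP hypothesis, and derive an error bound for noisy measurements of non-sparse signals. Section 4 treats K-fold Orthogonal Matching Pursuit (KOMP). Section 5 compares the thresholds with earlier ones and with those of convex optimization.

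## 2. Preliminaries

Let $\Phi\in\mathbb C^{M\times N}$ have columns $\phi_i$ and Gram matrix $G=\Phi^*\Phi$. We assume throughout that $T\ge3$ and $N\ge T+1$. For an index set $\Lambda$, we write $z_\Lambda$, $\Phi_\Lambda$ and $G_\Lambda$ for the corresponding restriction, column submatrix and principal submatrix. Vectors are extended by zeros when convenient. The all-ones vector is $\mathbf 1$, the coordinate vectors are $e_i$, and $x_T$ is a best $T$-term approximation of $x$.

**Definition 1:** The restricted isometry number $\delta_s$ is the least $\delta\ge0$ such that

$$(1-\delta)\|z\|_2^2\le\|\Phi z\|_2^2\le(1+\delta)\|z\|_2^2 \tag{2.1}$$

for all $z$ with at most $s$ non-zero entries.

The algorithms are shown in Table I. We say that an algorithm *recovers* $x$ if $\tilde x=x$ however ties are broken.

| TABLE I: OMP ($K=1$) AND KOMP ($K\ge2$) |
|---|
| Start with $\Lambda_0=\emptyset$ and $r_0=y$. |
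| For $t=1,\dots,T$, form $\Lambda_t$ by adding to $\Lambda_{t-1}$ the $K$ unselected indices with the largest values of $\lvert\phi_i^*r_{t-1}\rvert$. Set $r_t=y-\Phi_{\Lambda_t}\Phi_{\Lambda_t}^\dagger y$. |
| Return $\tilde x=\Phi_{\Lambda_T}^\dagger y$, supported on $\Lambda_T$. |

Davenport and Wakin [6] showed that $\delta_{T+1}<1/(3\sqrt T)$ guarantees recovery by OMP. The main theorem of Maleh [8], also proved in [10], relaxes this to $\delta_{T+1}<1/(1+\sqrt T)$. After a further improvement by Chang and Wu [4], Mo [9] obtained

$$\delta_{T+1}<\frac1{\sqrt{T+1}}, \tag{2.2}$$

which matches the counterexample in [18]. Support recovery from noisy data under (2.2) is treated in [17].

For unit-norm columns and $T\ge4$, Kim, Wang and Shim [7] showed that $\delta_{T+1}<1/\sqrt T$ is the sharp condition for orthogonal least squares. That algorithm has the same first step as OMP, so we regard the case $s=T+1$ of Theorem 2 below as theirs.

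Less is known at lower orders. Wang, Kwon and Shim [13] gave the condition $\delta_T<\sqrt{T-1}/(\sqrt{T-1}+T)$. For unit-norm columns, Yang and de Hoog [19] gave $\delta_T+\sqrt T\delta_{T+1}<1$. In the same setting, $\delta_2$ is the coherence, and $\delta_2<1/(2T-1)$ is sufficient [12] and sharp [1]. Tropp's cumulative coherence criterion [12], together with the Cauchy–Schwarz inequality, extends this to

$$\delta_s<\frac{\sqrt{s-1}}{2T-1},\qquad 2\le s\le T. \tag{2.3}$$

If OMP may run for a constant multiple of $T$ iterations, then a small constant isometry number of order $O(T)$ suffices [15], [21]. Here we keep the $T$ iterations of [8].

Our thresholds are

$$\theta(s,T)=\frac1{T\gamma_s-1},\qquad
\gamma_s=\begin{cases}4/s,&2\le s\le4,\\ 1/(\sqrt s-1),&s\ge4.\end{cases} \tag{2.4}$$

Note that $\theta(T+1,T)=1/\sqrt{T+1}$. The sequence $\gamma_s$ is strictly decreasing, and

$$\gamma_s\ge4/s,\qquad T\gamma_s\ge3\qquad(2\le s\le T+1). \tag{2.5}$$

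## 3. Regular Orthogonal Matching Pursuit

We first establish three lemmas. The first compresses a Hermitian matrix to four numbers. Averaging over subsets of a support is a familiar device in the analysis of $\ell_1$ minimization; see [20]. What matters here is that the same four numbers serve at all orders, and that they describe an actual matrix.

Fix a set $\Lambda$ of size $T$, a set $W$ disjoint from it, and unit vectors $c$ and $v$ supported in $\Lambda$ and $W$ respectively. For a Hermitian matrix $X$, put $p=\sum_iX_{ii}|c_i|^2$ and define the *parameters* of $X$ by

$$a=\frac{p-c^*Xc}{T-1},\qquad u=p+a,\qquad b=\frac{\operatorname{Re}v^*Xc}{\sqrt T},\qquad d=v^*Xv. \tag{3.1}$$

They are linear in $X$, and $c^*Xc=u-Ta$. For real $n>0$, set

$$M_n=M_n(X)=\begin{pmatrix}u-na&\sqrt n\,b\\ \sqrt n\,b&d\end{pmatrix}. \tag{3.2}$$

For $X=I$ we have $u=1$ and $M_n=I$. Given an interval $J$, we say that $X$ *has range in $J$ at order $s$* if $z^*Xz\in J$ for every $s$-sparse unit vector $z$ supported in $\Lambda\cup W$.

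**Lemma 1:** Let $1\le n\le T$ be an integer.

(a) If $X$ has range in $J$ at order $2$, then $u\in J$.

(b) If $X$ has range in $J$ at order $n$, then $u-na\in J$.

(c) If $X$ has range in $J$ at order $n+|W|$, then both eigenvalues of $M_n$ lie in $J$.

*Proof.* For $i<j$ in $\Lambda$, let $z_{ij}=c_ie_i-c_je_j$. Then $\sum\|z_{ij}\|_2^2=T-1$ and

$$\sum z_{ij}^*Xz_{ij}=(T-1)p-(c^*Xc-p)=(T-1)u.$$

Thus $u$ is a weighted average of Rayleigh quotients of 2-sparse vectors, which proves (a).

Next let $S$ be a uniformly random $n$-subset of $\Lambda$. For real $\alpha,\beta$, put $z=\alpha\sqrt{T/n}\,c_S+\beta v$. An index lies in $S$ with probability $n/T$, and a pair does so with probability $n(n-1)/(T(T-1))$. Hence $\mathbb E\|z\|_2^2=\alpha^2+\beta^2$ and

$$\mathbb E\,z^*Xz=\alpha^2\big(p-(n-1)a\big)+2\alpha\beta\sqrt n\,b+\beta^2d.$$

This is the quadratic form of $M_n$, which proves (c). Taking $\beta=0$ proves (b). □

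The second lemma is due to Cai and Zhang [2]. It follows quickly from the first.

**Lemma 2:** If $2\le s\le m$, then $\delta_m\le(2m/s-1)\delta_s$.

*Proof.* Parts (a) and (b) of Lemma 1 do not involve $v$. Apply them to $X=G-I$, with $m$ in place of $T$, and use

$$c^*Xc=\frac ms(u-sa)-\Big(\frac ms-1\Big)u. \qquad\square$$

All our counterexamples for OMP come from the real $(T+1)\times(T+1)$ matrix

$$E(u,a,b,d)=\begin{pmatrix}uI_T-a\mathbf 1\mathbf 1^*&b\mathbf 1\\ b\mathbf 1^*&d\end{pmatrix}. \tag{3.3}$$

Its principal submatrix on $n\ge1$ of the first $T$ indices has the eigenvalue $u$, with multiplicity $n-1$, and the eigenvalue $u-na$. If the last index is added, then $u-na$ is replaced by the two eigenvalues of $M_n$.

**Lemma 3:** Let $E=E(u,a,b,d)$ with $u,d\ge0$ and $0<b\le1$. Suppose that $\theta=1/(T(a+b)-u)$ lies in $(0,1)$. Then $I+\delta E$ is positive definite for all $\delta$ near $\theta$. For $\Phi=(I+\delta E)^{1/2}$ and $x=(1,\dots,1,0)$, OMP may select a wrong first index if $\delta=\theta$, and must do so if $\delta$ is slightly larger.

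*Proof.* We have $1+\theta(u-Ta)=\theta Tb$. Thus $I+\theta M_T$ has positive diagonal entries and determinant $\theta Tb(1+\theta d-\theta b)>0$. Since also $1+\theta u>0$, the matrix $I+\theta E$ is positive definite. The first $T$ entries of $(I+\delta E)x$ equal $\delta Tb+1-\delta/\theta$, and the last equals $\delta Tb$. □

We can now prove the main result.

**Theorem 1:** Suppose that, for at least one $s\in\{2,\dots,T+1\}$,

$$\delta_s<\theta(s,T). \tag{3.4}$$

Then OMP recovers every $T$-sparse signal in $T$ iterations.

The threshold is exact for every $s$ and $T$. There is a real matrix with $\delta_s=\theta(s,T)$ for which OMP does not recover some $T$-sparse signal. There are also matrices with $\delta_s$ arbitrarily close to $\theta(s,T)$ for which it fails however ties are broken.

*Proof.* Write $\delta=\delta_s$ and $n=s-1$. We claim that, for every set $\Lambda$ of size $T$, every unit vector $c$ supported in $\Lambda$, and every $j\notin\Lambda$,

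$$c^*Gc-\sqrt T\,|(Gc)_j|\ \ge\ 1-\delta(T\gamma_s-1). \tag{3.5}$$

Take $W=\{j\}$, choose the phase of $v$ so that $v^*Gc=|(Gc)_j|$, and use the parameters of $G-I$. The left side of (3.5) equals $1-[T(a+b)-u]$. Put $q=u-na$. Lemma 1 gives $|u|\le\delta$ and $\|M_n\|\le\delta$. The first column of $M_n$ therefore satisfies

$$q^2+nb^2\le\delta^2. \tag{3.6}$$

Suppose that $s\ge4$. By (3.6) and Cauchy–Schwarz, $nb-q\le\sqrt s\,\delta$. Since $n\le T$,

$$T(a+b)-u=\frac Tn(nb-q)+\Big(\frac Tn-1\Big)u\le\delta\Big(\frac{T(\sqrt s+1)}{s-1}-1\Big). \tag{3.7}$$

This is (3.5).

Suppose that $s\in\{2,3\}$. Then $s\le T$, and Lemma 1(b) gives $a\le(u+\delta)/s$. Since $4n+(s-2)^2=s^2$, Cauchy–Schwarz gives $2nb-(s-2)q\le s\delta$. Hence

$$a+b\le\frac{s\delta+(s-2)u}{2n}+\frac{4-s}2\,a\le
\begin{cases}(3\delta+u)/2,&s=2,\\ (11\delta+5u)/12,&s=3.\end{cases}$$

Because $T\ge3$, the resulting bound on $T(a+b)-u$ increases with $u$. Its value at $u=\delta$ is $\delta(4T/s-1)$. This completes the proof of (3.5).

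Under (3.4), the right side of (3.5) is positive. In particular, any $T$ columns of $\Phi$ are independent. As in [9], we now use

$$c^*Gc\le\|c\|_1\|(Gc)_\Lambda\|_\infty\le\sqrt T\,\|(Gc)_\Lambda\|_\infty \tag{3.8}$$

to conclude that $|(Gc)_j|<\|(Gc)_\Lambda\|_\infty$ for all $j\notin\Lambda$.

Choose $\Lambda\supseteq\operatorname{supp}x$. As long as OMP has selected only indices in $\Lambda$, a non-zero residual is a multiple of some $\Phi c$ as above. The selected columns are orthogonal to the residual, so the next selection is a new index in $\Lambda$. Thus the residual vanishes within $T$ iterations, at which point $\operatorname{supp}x$ has been selected. Independence gives $\tilde x=x$.

For exactness, take

$$(u,a,b,d)=\begin{cases}\big(1,\ \tfrac2s,\ \tfrac2s,\ 1-\tfrac2s\big),&s\le3,\\[2pt]
\big(1,\ \tfrac1{s-\sqrt s},\ \tfrac1{\sqrt s},\ \tfrac1{\sqrt s}\big),&s\ge4.\end{cases} \tag{3.9}$$

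In both cases $M_{s-1}$ has trace $0$ and determinant $-1$, and $|u-sa|\le1$. So the largest norm of an $s\times s$ principal submatrix of $E$ is $1$. Since $a+b=\gamma_s$, Lemma 3 applies with $\theta=\theta(s,T)\le1/2$. After a wrong first selection, OMP cannot collect all $T$ support indices. □

Appending orthonormal columns, orthogonal to the existing ones, shows that the threshold stays at $1/\sqrt{T+1}$ for $s>T+1$. Thus all orders $s\ge2$ are accounted for.

No order $4\le s\le T+1$ can be omitted from Theorem 1. To see this, consider the extremal matrix of order $s$ and another order $s'\in\{2,\dots,T+1\}$.

- If $s'<s$, then $\delta_{s'}\ge\delta_2\ge\theta(s,T)>\theta(s',T)$.
- If $s'>s$, then $\delta_{s'}\ge\theta(s',T)$, because OMP can fail. Equality would force equality in (3.7) at order $s'$, and hence $u-(s'-1)a=-b$. This is impossible, since $u-(s-1)a=-b$ and $a>0$.

Decreasing $\delta$ slightly gives a matrix that satisfies (3.4) at order $s$ and at no other order. In particular, the hypothesis of Theorem 1 is strictly weaker than (2.2).

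For normalized columns, the thresholds are larger at every order above $2$.

**Theorem 2:** Let $2\le s\le T+1$ and $n=s-1$. Within the class of matrices with unit-norm columns, all assertions of Theorem 1 hold with $\theta(s,T)$ replaced by

$$\theta^\circ(s,T)=\begin{cases}
\dfrac n{2T-1},&n\le2,\\[8pt]
\dfrac{\sqrt n}T,&n\ge3\text{ and }T(n-1)\ge2(T-1)\sqrt n,\\[8pt]
\Big(\dfrac{T^2(n-1)}{4n(T-1)}+\dfrac{T-1}{n-1}\Big)^{-1},&\text{otherwise.}
\end{cases} \tag{3.10}$$

In particular, $\theta^\circ(s,T)=\sqrt{s-1}/T$ for all $7\le s\le T+1$.

*Proof.* In the preceding proof, $G-I$ now has zero diagonal. Thus $p=d=0$ and $u=a$, and it suffices to show that $Tb+(T-1)a\le\delta_s/\theta^\circ$. The case $\delta_s=0$ is trivial, so we divide the parameters by $\delta_s$. The inequalities $\det(I\pm M_n)\ge0$ then give

$$nb^2+(n-1)|a|\le1. \tag{3.11}$$

If $n\le2$, then $s\le T$, and Lemma 1(b) gives $a\le1/n$. For $n=1$, we obtain $Tb+(T-1)a\le2T-1$. For $n=2$, we have $b\le b^2+\frac14\le\frac34-\frac a2$, so

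$$Tb+(T-1)a\le\frac{3T}4+\Big(\frac T2-1\Big)a\le T-\frac12.$$

If $n\ge3$, then (3.11) gives $b\le1/\sqrt n$ and

$$Tb+(T-1)a\le Tb+\frac{(T-1)(1-nb^2)}{n-1}.$$

This concave quadratic attains its maximum $1/\theta^\circ$ at

$$b_0=\min\Big\{\frac1{\sqrt n},\ \frac{T(n-1)}{2n(T-1)}\Big\}.$$

For exactness, take $d=0$ and $u=a$. Let $a=b=1/n$ if $n\le2$. If $n\ge3$, let $b=b_0$, which is at least $1/n$, and $a=(1-nb_0^2)/(n-1)$. In each case $0\le a\le1/n$, and (3.11) is an equality. The eigenvalues of $M_n$ are therefore $-1$ and $1-(n-1)a$, and $u-sa=-na\in[-1,0]$. So $E$ has zero diagonal, and the largest norm of its $s\times s$ principal submatrices is $1$. Since $\theta^\circ<1$, Lemma 3 applies. □

One might hope to gain more by combining several orders, or by treating upper and lower bounds separately. The next theorem decides every hypothesis of this kind.

**Theorem 3:** Let $J_1\subseteq\dots\subseteq J_{T+1}\subseteq(0,\infty)$ be intervals. Call $\Phi$ admissible if, for each $s\le T+1$, we have $\|\Phi z\|_2^2\in J_s$ for all $s$-sparse unit vectors $z$. The following are equivalent.

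(i) For every admissible $\Phi$, OMP recovers all $T$-sparse signals in $T$ iterations.

(ii) No real numbers $u,a,b,d$ satisfy

$$\begin{gathered}T(a+b)\ge u,\qquad d\in J_1,\qquad u\in J_2,\\
u-na\in J_n\quad\text{and}\quad\operatorname{spec}M_n\subseteq J_{n+1}\qquad(1\le n\le T).\end{gathered} \tag{3.12}$$

*Proof.* Assume (ii), and let $\Phi$ be admissible. Choose $\Lambda,c,j,v$ as in the proof of Theorem 1, but use the parameters of $G$. By Lemma 1 and the definition of $d$, they satisfy all the membership conditions in (3.12). Hence

$$c^*Gc-\sqrt T|(Gc)_j|=u-T(a+b)>0,$$

and recovery follows from (3.8) as before.

Conversely, suppose that (3.12) has a solution. Since the intervals are nested, every $s\times s$ principal submatrix of (3.3) has its spectrum in $J_s$. Thus $\Phi=E^{1/2}$ exists and is admissible. For $x=(1,\dots,1,0)$, the correct columns have correlation $u-Ta>0$, and the wrong column has correlation $Tb\ge u-Ta$. So (i) fails. □

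We next turn to general signals and noisy measurements. The error constant in [8, Theorem 2] grows like $\sqrt T$. Under any of the conditions (3.4), it can be replaced by one that depends only on the relative distance to the threshold.

**Theorem 4:** Let $2\le s\le T+1$ and $\eta=1-\delta_s/\theta(s,T)>0$. For any $x\in\mathbb C^N$ and $y=\Phi x+w$, the output of $T$ iterations of OMP satisfies

$$\|x-\tilde x\|_2\le C\eta^{-3/2}\Big(\|x-x_T\|_2+\frac{\|x-x_T\|_1}{\sqrt T}+\|w\|_2\Big), \tag{3.13}$$

where $C$ is an absolute constant.

*Proof.* For $T+1\le k\le5T/3$, Lemma 2 and (2.5) give

$$\delta_k\le\frac k{2T}\Big(\frac{4T}s-1\Big)\delta_s\le\frac56.$$

So all principal submatrices of $G$ of size at most $5T/3$ have spectrum in $[1/6,11/6]$.

Write $y=\Phi x_T+e$, and choose $\Lambda\supseteq\operatorname{supp}x_T$ of size $T$. Let $D=\Lambda\setminus\Lambda_T$ and $m=|D|$. Then $m$ is also the number of selections outside $\Lambda$. We first bound $\|(x_T)_D\|_2$, and may assume that $m\ge1$.

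Let $W$ consist of the first $m'=\min\{m,\lfloor\eta T/3\rfloor+1\}$ selections outside $\Lambda$. Put $\Omega=\Lambda\cup W$ and $A=G_\Omega^{-1}$. We have $m'\ge\eta m/3$ and $|\Omega|\le5T/3$, so $6/11\le A_{ii}\le6$.

Fix $j\in\Omega$, and let $\Omega'=\Omega\setminus\{j\}$. Its size $T'$ lies between $T$ and $T+\eta T/3$. By (2.5), $\delta_s\gamma_s\le3/(2T)$. Therefore the right side of (3.5), with $T'$ in place of $T$, is at least $\eta/2$. Using $c^*Gc\le2\|c\|_2^2$ and (3.8), we obtain

$$|(Gc)_j|\le(1-\eta/4)\|(Gc)_{\Omega'}\|_\infty$$

for all $c$ supported in $\Omega'$. Equivalently, the row vector $G_{j,\Omega'}G_{\Omega'}^{-1}$ has $\ell_1$ norm at most $1-\eta/4$. Since $A_{j,\Omega'}=-A_{jj}G_{j,\Omega'}G_{\Omega'}^{-1}$,

$$\sum_{i\ne j}|A_{ji}|\le(1-\eta/4)A_{jj}\qquad(j\in\Omega). \tag{3.14}$$

Let $z=\Phi_\Omega^\dagger y$, so that $\|z-x_T\|_2\le\sqrt6\|e\|_2$. Just before an index $j\in W$ is selected, the current estimate $\hat x$ is supported in $\Omega$ and vanishes on $D\cup\{j\}$. The vector $h=\Phi_\Omega^*(y-\Phi\hat x)$ satisfies $Ah=z-\hat x$ and $|h_j|=\|h\|_\infty$. By (3.14),

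$$|z_j|\ge\frac\eta4\cdot\frac6{11}\|h\|_\infty,\qquad |z_i|\le12\|h\|_\infty\quad(i\in D).$$

Thus $|z_i|\le88|z_j|/\eta$ for all $i\in D$ and $j\in W$. Since $x_T$ vanishes on $W$, we have $\|z_W\|_2\le\sqrt6\|e\|_2$. Consequently,

$$\|(x_T)_D\|_2\le\frac{88}\eta\sqrt{\frac m{m'}}\,\|z_W\|_2+\sqrt6\|e\|_2\le376\,\eta^{-3/2}\|e\|_2. \tag{3.15}$$

The identity $\tilde x-x_T=-(x_T)_D+\Phi_{\Lambda_T}^\dagger(\Phi(x_T)_D+e)$ gives

$$\|\tilde x-x_T\|_2\le(1+\sqrt{11})\|(x_T)_D\|_2+\sqrt6\|e\|_2.$$

Finally, Needell and Tropp [11] proved that $\|\Phi g\|_2\le\sqrt{1+\delta_T}\,(\|g\|_2+\|g\|_1/\sqrt T)$ for every $g$. Applying this to the first term of $e=\Phi(x-x_T)+w$ yields (3.13). □

## 4. K-fold Orthogonal Matching Pursuit

Let $K\ge2$ and $N\ge KT$. We say that KOMP *makes progress* on $x$ if each iteration selects a new index of $\operatorname{supp}x$ until all of them have been selected. This is the property studied in [8, Section 4]. The best known condition for it is

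$$\delta_{KT+1}<\sqrt{\frac K{T+K}}, \tag{4.1}$$

due to Wen, Zhou, Li and Tang [16]; see also Chen and Ge [5].

The order $KT+1$ arises because every previously selected column is counted. We show that, at sufficiently large orders, the damage done by these columns is outweighed by the shrinking of the remaining support.

**Theorem 5:** Let $100K^3\le s\le T+K$ and $\sigma=\sqrt{s/K}$. If

$$\delta_s<\theta_K:=\frac{\sigma-1}{T/K+1-\sigma}, \tag{4.2}$$

then KOMP makes progress on every $T$-sparse signal and recovers it in $T$ iterations. There is a real matrix with $\delta_s=\theta_K$, and a $T$-sparse signal, for which the first iteration may select only wrong indices.

*Proof.* Fix $\delta\in(\delta_s,\theta_K)$ and put $n=s-K=K(\sigma^2-1)\le T$. Then

$$\frac1{\theta_K}=\frac Tn(\sigma+1)-1\ge\frac{T\sigma}n,\qquad\text{so}\qquad T\delta\le\frac n\sigma\le\frac n{10K}. \tag{4.3}$$

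By Lemma 2, $\delta_{KT}\le1/5$. Any $KT$ columns are therefore independent, and progress implies recovery.

Suppose that progress has been made for $t<T$ iterations, and put $\tau=t/T$. Let $B=\Lambda_t$, and suppose that $R=\operatorname{supp}x\setminus B$ is non-empty. Then $|B|=Kt$ and $|R|\le T-t$. Assume, for a contradiction, that the next selected set $W$ misses $R$.

For the analysis, replace $\Phi$ by $\Phi\oplus I_T$, which leaves $\delta_s$ unchanged. Use the new indices to enlarge $R$ to a set $\Lambda$ of size $T$, disjoint from $B\cup W$. Let $P$ be the orthogonal projection onto the range of $\Phi_B$, and set

$$Q=\Phi^*P\Phi\succeq0,\qquad H=G-Q,\qquad F=G-(1-\delta)I.$$

Let $c=x_R/\|x_R\|_2$. The correlations with the residual are proportional to $Hc$. Choose $v$ on $W$, with entries of modulus $K^{-1/2}$, so that $v^*Hc=K^{-1/2}\|(Hc)_W\|_1$. The selection rule gives

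$$c^*Hc\le\sqrt{T-t}\,\|(Hc)_R\|_\infty\le\sqrt{\frac{T-t}K}\;v^*Hc.$$

In terms of the parameters $u,a,b,d$ of $H-I$, this reads

$$1\le T\sqrt{\frac{1-\tau}K}\,b+Ta-u. \tag{4.4}$$

We claim that there is a real number $n'>0$ such that

$$1\le\frac n{n'}\le1+\frac{3\tau}8,\qquad\|M_{n'}(H-I)\|\le\delta,\qquad u\le\delta. \tag{4.5}$$

For a Hermitian matrix $X$ and $\nu>0$, define

$$S_\nu(X)=\begin{pmatrix}\nu\,u(X)-a(X)&b(X)\\ b(X)&d(X)\end{pmatrix}.$$

This matrix is congruent to $M_{1/\nu}(X)$. It is affine in $\nu$, and it is nondecreasing in $\nu$ when $u(X)\ge0$.

We first find $\nu$ with $S_\nu(F-Q)\succeq0$. Lemma 1(c) gives $S_{1/n}(F)\succeq0$, so for $t=0$ we take $\nu=1/n$. For $t\ge1$, put

$$L=\tfrac52Kt\delta,\qquad j=\lceil L\rceil,\qquad\lambda=L/j\in(0,1].$$

By (4.3), we have $1\le j\le Kt$ and $L\le\tau n/4$. Since $n\ge12$, we also have $j\le n/3$.

Let $z$ be $(s-j)$-sparse and supported in $\Lambda\cup W$, and let $B'\subseteq B$ have size $j$. The principal submatrix of $F$ on $B'\cup\operatorname{supp}z$ has spectrum in $[0,2\delta]$. Hence

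$$\|\Phi_{B'}^*\Phi z\|_2^2=\|(Fz)_{B'}\|_2^2\le2\delta\,z^*Fz.$$

Averaging over $B'$ and using $G_B\succeq\frac45I$, we obtain

$$z^*Qz\le\frac54\|\Phi_B^*\Phi z\|_2^2\le\frac54\cdot\frac{Kt}j\cdot2\delta\,z^*Fz=\lambda\,z^*Fz. \tag{4.6}$$

Set $\nu=(1-\lambda)/n+\lambda/(n-j)$. Then $0\le n\nu-1=L/(n-j)\le3\tau/8$. Using $u(Q)\ge0$, and then Lemma 1(c) with (4.6), we find

$$S_\nu(Q)\preceq S_{1/(n-j)}(Q)\preceq\lambda S_{1/(n-j)}(F)\preceq\lambda S_{1/(n-j)}(F)+(1-\lambda)S_{1/n}(F)=S_\nu(F).$$

In both cases put $n'=1/\nu$. Since $F-Q=H-(1-\delta)I$, we have shown that $M_{n'}(H-I)\succeq-\delta I$.

For the other side, $Y=(1+\delta)I-H$ is nonnegative on $s$-sparse vectors. Lemma 1 gives $u(Y)\ge0$ and $S_{1/n}(Y)\succeq0$, so $S_\nu(Y)\succeq0$. These statements give $u\le\delta$ and $M_{n'}(H-I)\preceq\delta I$, which proves (4.5).

Now put $q=u-n'a$, so that $q^2+n'b^2\le\delta^2$. As in (3.7), Cauchy–Schwarz and $n'\le T$ bound the right side of (4.4) by

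$$\delta\left[\frac T{n'}\left(\sqrt{(1-\tau)\frac{n'}K+1}+1\right)-1\right]. \tag{4.7}$$

Since $n'/K\le\sigma^2-1$ and $\sigma\ge4$,

$$\sqrt{(1-\tau)\frac{n'}K+1}+1\le\sigma+1-\frac{\tau(\sigma^2-1)}{2\sigma}\le(\sigma+1)\Big(1-\frac{3\tau}8\Big).$$

By (4.5), the quantity (4.7) is therefore at most $\delta[T(\sigma+1)/n-1]=\delta/\theta_K<1$. This contradicts (4.4), and progress follows by induction.

For the counterexample, let

$$E=\begin{pmatrix}I_T-a\mathbf 1\mathbf 1^*&b\mathbf 1\mathbf 1^*\\ b\mathbf 1\mathbf 1^*&\frac1{\sigma-1}I_K-a\mathbf 1\mathbf 1^*\end{pmatrix},\qquad a=\frac1{K\sigma(\sigma-1)},\qquad b=\frac1{K\sigma}.$$

Consider an $s\times s$ principal submatrix with $\xi K$ indices in the second block, where $0\le\xi\le1$. Its eigenvalues are among $1$, $1/(\sigma-1)$ and $\pm\sqrt g$, where

$$g=\frac{(\sigma-\xi)^2}{\sigma^2(\sigma-1)^2}+\frac{\xi(\sigma^2-\xi)}{\sigma^2}
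=1-\frac{(\sigma-2)(1-\xi)(\sigma^2-\xi)}{\sigma(\sigma-1)^2}.$$

The largest norm of such a submatrix is thus $1$, attained at $\xi=1$.

We have $1+\theta_K(1-Ta)=\theta_KTb$. On vectors that are constant on each block, $I+\theta_KE$ therefore acts as

$$\begin{pmatrix}\theta_KTb&\theta_Kb\sqrt{TK}\\ \theta_Kb\sqrt{TK}&1+\theta_KKb\end{pmatrix},$$

which has determinant $\theta_KTb>0$. Its other eigenvalues exceed $1$, so it is positive definite.

Take $\Phi=(I+\theta_KE)^{1/2}\oplus I$, with at least $KT$ columns, and let $x$ be the indicator of the first block. The first $T+K$ correlations all equal $\theta_KTb$, and the rest vanish. KOMP may therefore select the second block. □

Taking $s=T+K$ improves (4.1) directly.

**Corollary 1:** If $T+K\ge100K^3$ and $\delta_{T+K}<\sqrt{K/(T+K)}$, then KOMP makes progress on every $T$-sparse signal and recovers it in $T$ iterations.

The exactness in Theorem 5 concerns progress. KOMP can compensate for an unproductive iteration later, as the analysis in [14] shows, and we do not claim that (4.2) is necessary for its final output to be correct.

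## 5. Numerical Comparison

Table II evaluates the formulas at $T=100$. The last column is $s/(4T-s)$, the sharp threshold for $\ell_1$ minimization over the reals when $s<4T/3$ [20].

**TABLE II: Thresholds on $\delta_s$ for $T=100$**

| $s$ | Bound (2.3), unit columns | Theorem 2, unit columns | Theorem 1, any columns | $\ell_1$, any columns |
|---|---|---|---|---|
| 2 | 0.0050 | 0.0050 | 0.0050 | 0.0050 |
| 4 | 0.0087 | 0.0151 | 0.0101 | 0.0101 |
| 9 | 0.0142 | 0.0283 | 0.0204 | 0.0230 |
| 25 | 0.0246 | 0.0490 | 0.0417 | 0.0667 |
| 64 | 0.0399 | 0.0794 | 0.0753 | 0.1905 |
| 100 | 0.0500 | 0.0995 | 0.0989 | 0.3333 |
| 101 | n/a | 0.1000 | 0.0995 | 0.3378 |

The constant $1/11$, which [8] requires at order $101$, already suffices at order $88$.

For $s\le4$, OMP has the same threshold as $\ell_1$ minimization, and no decoder has a larger one. To see this, let $\theta=s/(4T-s)$ and use the simplex construction of [2], [3]. The $2T\times2T$ Gram matrix $(1+\theta)I-(2\theta/s)\mathbf 1\mathbf 1^*$ has $\delta_s=\theta$ and annihilates $\mathbf 1$, so two distinct $T$-sparse signals have the same measurements. The gap between OMP and convex optimization thus opens exactly at order $5$.

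The intermediate orders can certify a polynomially larger sparsity than the two previously known endpoints. Let $T=m^5$ with $m\ge3$, let $s=m^2+1$, and let $\delta=1/(2m^4)$. Take a Gram matrix with unit diagonal and two diagonal blocks. The first has size $2$ and off-diagonal entry $\delta$. The second has size $T+1$ and off-diagonal entries $\delta/m^2$.

Then $\delta_s=\delta$, so Theorem 2 certifies sparsity $T$. On the other hand, $\delta_2=\delta$, and $\delta_{k+1}\ge k/(2m^6)$ for $k\le T$. Each of the conditions $\delta_2<1/(2k-1)$ and $\delta_{k+1}<1/\sqrt k$ therefore certifies only sparsities $k<2T^{4/5}$.

## 6. Conclusion

The conditions of Maleh and Mo concern one member of a family of thresholds, which we have computed at every order, with and without column normalization. Behind these formulas lies a single fact: whenever OMP can fail, it can also fail on a four-parameter matrix whose restricted eigenvalue bounds are no worse at any order. Consequently, no hypothesis stated only through such bounds at orders up to $T+1$ can improve on Theorem 3. For KOMP, we obtained the exact threshold for progress when $100K^3\le s\le T+K$. We have not determined it at smaller orders.
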